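# THE PRICE OF HEAVY-TAILED COVARIATES IN HUBER MATRIX REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nuclear norm penalized Huber regression tolerates noise with only a conditional $(1+\delta)$-th moment when the $p\times q$ covariate is sub-Gaussian. We study how far the condition on the covariate can be relaxed. Suppose the coefficient has rank at most $r$, and linear forms of the covariate have $k\ge2$ bounded moments and satisfy a small-ball condition. For large $p+q$, $n\gtrsim r(pq/r)^{k/(k-1)}$ and a fixed confidence level, we prove that the best-tuned estimator has worst-case Frobenius error of exact order $(d_k/n)^{\delta/(1+\delta)}$, where
$$d_k=r(p+q)+r(pq/r)^{k/(2k-2)}.$$
The minimax rate has $r(p+q)$ in place of $d_k$, so the gap can be polynomial in the dimension. The lower bound covers the global minimizers for a broad class of convex and redescending losses, with any penalty that is monotone in the singular values and with any data-driven tuning. Sub-exponential covariates cost nothing in rate. For square matrices of rank one and $n$ above $pq$ by a power of a logarithm, no heavier Weibull-type tail has this property.

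**Key words and phrases:** Heavy-tailed design, Huber loss, leverage, lower bound, nuclear norm, trace regression.

## 1. Introduction

A $p\times q$ coefficient matrix of rank $r$ has about $r(p+q)$ free parameters. Under light tails, nuclear norm penalization estimates it as accurately as this count suggests (Negahban and Wainwright, 2011). Wang et al. (2025) combined this penalty with the adaptive Huber loss of Sun, Zhou and Fan (2020). For noise with a bounded conditional $(1+\delta)$-th moment, they obtained the Frobenius error bound $\sqrt r\{(p+q)/n\}^{\delta/(1+\delta)}$, for a central estimator and for a distributed one.

Their covariates are sub-Gaussian, and the first problem they leave open is the case where the covariate is heavy-tailed as well. The usual practice in that case is to truncate, shrink or filter the covariates before fitting (Sun, Zhou and Fan, 2020; Fan, Wang and Zhu, 2021; Pensia, Jog and Loh, 2025). The resulting upper bounds do not tell us whether the extra step is needed. A sharper analysis, another tuning, a redescending loss or a nonconvex penalty might do as well.

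We show that none of these suffices, and we find the exact cost. Let the covariate have $k$ bounded moments and satisfy a small-ball condition. For large $p+q$ and $n\gtrsim r(pq/r)^{k/(k-1)}$, the effective dimension of penalized M-estimation is the quantity $d_k$ in the abstract. The lower bound holds for a large class of losses and penalties, and the nuclear norm Huber estimator attains it without logarithmic factors. For a $p\times p$ matrix of rank one, four moments give $d_k\asymp p^{4/3}$ instead of $p$. Two moments give $d_k\asymp p^2$, so these estimators then gain nothing from the low rank.

The cause is an interaction between the two heavy tails. When the noise may depend on the covariate, a few outlying responses can carry all the information on the conditional mean. An accurate estimator must therefore treat them almost quadratically. If $r$ other outlying responses come with large covariates of rank one, then rotating the estimate toward those covariates lowers the loss. A penalty on singular values does not register the rotation.

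Section 2 gives the construction and the lower bounds. Section 3 contains the matching upper bound, the critical tail, a partial result for $n\le pq$, and a comparison with earlier work. Section 4 discusses limitations. All proofs are in the Supplementary Material at the end.

**Notations.** We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\sigma_j(\cdot)$ for the ordered singular values, and $\mathbf e_j$ for the standard basis vectors. A unit matrix is one of Frobenius norm one. For a random variable $U$, $\|U\|_{L_j}=(\mathbb E|U|^j)^{1/j}$. Positive constants $c,C$ may vary between occurrences. They may depend on the parameters $\delta,k,s,c_0,\beta$ below, but never on $n,p,q,r,v$. Absolute constants depend on nothing.

## 2. Lower Bounds for Penalized M-estimation

### 2.1. Model setting

We observe $n$ independent copies of $(X,Y)\in\mathbb R^{p\times q}\times\mathbb R$, where $Y=\langle X,\Theta_0\rangle+e$. The basic assumptions are as follows.

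(B1) $\operatorname{rank}(\Theta_0)\le r$, where $1\le r\le\min(p,q)$.

(B2) $\mathbb E(e\mid X)=0$ and $\mathbb E(|e|^{1+\delta}\mid X)\le v^{1+\delta}$ almost surely, where $0<\delta\le1$.

(B3) $\mathbb P(|\langle X,W\rangle|\ge\beta)\ge\beta$ for every unit matrix $W$.

We add one of two tail conditions.

(M$_k$) For a given $k\ge2$, $\|\langle X,W\rangle\|_{L_k}\le c_0k$ for every unit $W$.

(T$_s$) For a given $s>0$, $\|\langle X,W\rangle\|_{L_j}\le c_0j^s$ for every unit $W$ and all $j\ge2$.

(B1) and (B2) are the rank and noise conditions of Wang et al. (2025). Their sub-Gaussian condition corresponds to (T$_{1/2}$), while (T$_1$) means sub-exponential. Under (M$_k$) with $k>2$, the Paley–Zygmund inequality makes (B3) equivalent to their lower bound on the eigenvalues of the design covariance. We fix $\beta\le1/4$ and $c_0\ge C_0$, where $C_0$ is a sufficiently large absolute constant.

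All rates are expressed through
$$\rho_n(d)=v\,(d/n)^{\delta/(1+\delta)}.$$
The *worst-case error* of an estimator over a class of distributions is the smallest $t$ such that $\|\widehat\Theta-\Theta_0\|_F\le t$ with probability at least $0.9$ throughout the class.

**Definition 1.** Given the data, a matrix is a *spectral M-estimate* if it is a global minimizer of
$$\sum_{i=1}^n\ell(Y_i-\langle X_i,\Theta\rangle)+\mathcal R(\Theta)$$
for some loss $\ell$ and penalty $\mathcal R$ with the following properties.

(i) $\ell(u)=f(u^2)$, where $f$ is concave and nondecreasing, $f(0)=0$ and $f\not\equiv0$. Moreover, $\ell$ is convex on $[0,v]$.

(ii) $\mathcal R$ takes values in $[0,\infty]$, $\mathcal R(0)<\infty$, and $\mathcal R(\Theta')\le\mathcal R(\Theta)$ whenever $\sigma_j(\Theta')\le\sigma_j(\Theta)$ for all $j$.

An estimator whose value is always such a matrix is a *spectral M-estimator*.

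Condition (i) covers the squared and absolute losses, and the Huber and pseudo-Huber losses at every scale. It also covers the Tukey, Cauchy and truncated squared losses when their convex part contains $[0,v]$. Condition (ii) covers the nuclear norm, Schatten quasi-norms, spectral SCAD and MCP, and rank penalties and constraints. Both $\ell$ and $\mathcal R$ may depend on the data in any way.

### 2.2. Construction

Let $d$ be a parameter, which will be the expected number of nonzero responses. Let $K$ be a large absolute constant and $\omega$ a small one, both fixed in the proof. Put
$$M=\frac v2\Big(\frac nd\Big)^{1/(1+\delta)},\quad \epsilon=\frac{Md}{n}=\frac{\rho_n(d)}2,\quad R=\frac{Kd}{\sqrt r},\quad \pi=\frac{400r}{d}.$$
The coefficient is $\Theta_0=\epsilon H$, where $H=r^{-1/2}\sum_{j\le r}\mathbf e_j\mathbf e_j^\top$. Draw independently a uniform sign $\eta$ and $Z\sim\operatorname{Bernoulli}(d/n)$. Independently of these, each observation is of one of two types.

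- With probability $1-\pi$ it is *regular*: $X=\eta H+G$ and $Y=M\eta Z$, where $G$ is standard Gaussian on the orthogonal complement of $H$.
- With probability $\pi$ it is a *spike*: $X=Rab^\top$ and $Y=\omega M\eta Z$. Here $a$ and $b$ are independent and uniform among the unit vectors of $\mathbb R^p$ and $\mathbb R^q$ whose first $r$ coordinates vanish.

### 2.3. Theoretical properties

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds whenever*
$$r(p+q)\le d\le c\min\{pq,\sqrt{rn}\}.\tag{2.1}$$
*The distribution of Section 2.2 satisfies* (B1)–(B3), *and for all unit $W$ and $j\ge2$,*
$$\|\langle X,W\rangle\|_{L_j}\le\frac{C_0}2\Big\{\sqrt j+j\Big(\frac dr\Big)^{1-1/j}\Big(\frac r{pq}\Big)^{1/2}\Big\}.\tag{2.2}$$
*With probability at least $0.9$, every spectral M-estimate satisfies $\|\widehat\Theta-\Theta_0\|_F\ge c\rho_n(d)$.*

One distribution and one event serve for all losses and penalties. The bound thus applies even to an oracle who knows $\Theta_0$ and selects $\ell$ and $\mathcal R$ after seeing the data.

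To interpret it we need the minimax rate. The next result is a low-rank counterpart of the rate of Tajdini et al. (2026), and serves only as a benchmark.

**Proposition 1.** *Let $d=r(p+q)$.*

(a) *Under* (B1)–(B3) *and $n\ge Cd$, some estimator has worst-case error at most $C\rho_n(d)$.*

(b) *Let $n\ge d$ and $p+q\ge C$. For every estimator there is a distribution satisfying* (B1) *and* (B2), *with standard Gaussian $X$, under which the error is at least $c\rho_n(d)$ with probability at least $0.9$.*

So the tails of the covariate do not affect the minimax rate. They do affect M-estimators. Define
$$h_k=r(pq/r)^{k/(2k-2)},\qquad d_k=r(p+q)+h_k.$$

**Theorem 2.** *Let $k\ge2$, $n\ge r(p+q)$ and $p+q\ge C$. Under* (B1)–(B3) *and* (M$_k$), *every spectral M-estimator has worst-case error at least*
$$c\,\rho_n\big(r(p+q)+\min\{h_k,\sqrt{rn}\}\big).$$

**Remark 1.** By the first-order condition, a fixed point of the surrogate likelihood iteration of Wang et al. (2025, Section 3) minimizes the central penalized Huber objective. Theorems 1 and 2 therefore apply to such fixed points, with $n$ the total sample size.

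## 3. Sharpness and Consequences

### 3.1. A matching upper bound

Let $\ell_\tau$ be the Huber loss, so that $\ell_\tau(0)=0$ and $\ell'_\tau(u)=\psi_\tau(u)=\operatorname{sign}(u)\min(|u|,\tau)$. The central estimator of Wang et al. (2025) is
$$\widehat\Theta\in\operatorname*{argmin}_\Theta\ L(\Theta)+\lambda\|\Theta\|_*,\qquad L(\Theta)=\frac1n\sum_{i=1}^n\ell_\tau(Y_i-\langle X_i,\Theta\rangle).\tag{3.1}$$

**Theorem 3.** *Assume* (B1)–(B3) *and one of the following.*

(a) (M$_k$) *holds and $d=d_k$.*

(b) (T$_1$) *holds and $d=r(p+q)$.*

(c) (M$_2$) *holds, $d=r(p+q)+\sqrt{rpq}\,\log^2(p+q)$, and each observation with $\|X_i\|_F^2>8c_0^2pq/\beta$ is replaced by $(0,0)$ before fitting.*

*Let $\tau=v(n/d)^{1/(1+\delta)}$ and $\lambda=C_1\rho_n(d)/\sqrt r$, with $C_1$ a sufficiently large constant. If $n\ge Cd$, then with probability at least $0.9$ every solution of* (3.1) *satisfies*
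$$\|\widehat\Theta-\Theta_0\|_F\le C\rho_n(d),\qquad\|\widehat\Theta-\Theta_0\|_*\le C\sqrt r\,\rho_n(d).$$

**Corollary 1.** *Let $k\ge2$, $p+q\ge C$ and $n\ge Cr(pq/r)^{k/(k-1)}$. Under* (B1)–(B3) *and* (M$_k$), *the smallest worst-case error of a spectral M-estimator is of exact order $\rho_n(d_k)$, and* (3.1) *attains it. For $p\ge q$, this is the minimax order if and only if $r\gtrsim q\,p^{2/k-1}$.*

For square matrices the critical rank is $p^{2/k}$. Below it, the best M-estimator misses the minimax rate by a factor of order
$$(p^2/r^k)^{\delta/\{2(k-1)(1+\delta)\}},$$
which does not shrink as $n$ grows. By Theorem 3(c), discarding the large covariates removes this factor up to logarithms, at the cost of one pass over the data.

### 3.2. The critical tail

By Theorem 3(b), the Huber estimator remains minimax optimal for sub-exponential covariates. This is the last point on the scale (T$_s$) at which that holds for all dimensions and ranks.

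**Corollary 2.** *Let $s>1$, $r=1$, $p=q\ge C$ and $n\ge p^2(\log p)^{2s-2}$. Under* (B1)–(B3) *and* (T$_s$), *every spectral M-estimator has worst-case error at least $c\rho_n\big(p(\log p)^{s-1}\big)$.*

### 3.3. Fewer observations than matrix entries

Condition (2.1) forces $n>pq$. For the estimator (3.1), the loss of accuracy starts well before that.

**Proposition 2.** *Let $k\ge2$, $r=1$, $p=q\ge C$ and $p^{(1+2\delta)/(1+\delta)}\le n\le p^2$. Put*
$$d=p\,\big(n^{1+\delta}/p^{1+2\delta}\big)^{1/(k+1+2\delta)}.$$
*For all deterministic $\tau\ge v(n/d)^{1/(1+\delta)}$ and $\lambda>0$, the worst-case error of* (3.1) *under* (B1)–(B3) *and* (M$_k$) *is at least $c\rho_n(d)$.*

The range of $\tau$ includes the choice of Wang et al. (2025) once $d\ge Cp\log n$. With finite-variance noise, their bound therefore fails under any fixed number of covariate moments when $n=p^a$, $3/2<a\le2$ and $p$ is large. We do not claim that Proposition 2 is sharp.

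### 3.4. Comparison with existing works

The closest lower bound we know is that of Lecué and Mendelson (2017). They showed that basis pursuit needs a nearly logarithmic number of design moments to recover sparse vectors from the optimal number of measurements. We borrow from them the idea of rare large covariates that imitate the atoms of the penalty. Their construction concerns $\ell_1$ methods and exact recovery, whereas ours gives a sharp estimation rate for a whole class of losses and penalties. The split into large and small $\lambda$ in Proposition 2 follows the pattern of Bellec (2018). The sensitivity of M-estimators to leverage points is classical in contamination models (Maronna, Bustos and Yohai, 1979). Here there is no contamination, and the cost comes from the dimension.

Among upper bounds, Kang, Hsieh and Lee (2024) also analyze Huber trace regression under a $(1+\delta)$-th noise moment. Tajdini et al. (2026) obtain the minimax rate for unstructured regression with infinite-variance noise and four design moments. Huang and Li (2026) prove that nuclear norm minimization has optimal sample complexity for quadratic measurements built from independent entries with slightly more than four moments. Our assumptions involve only one-dimensional marginals. Table 1 collects the relevant rates.

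**Table 1.** Frobenius error at a fixed confidence level, under the sample size conditions of each result.

| Result | Covariates | Estimators | Rate | Bounds |
|---|---|---|---|---|
| Wang et al. (2025) | sub-Gaussian | (3.1) | $\sqrt r\,\rho_n(p+q)$ | upper |
| Tajdini et al. (2026), no rank constraint | four moments | all | $\rho_n(pq)$ | both |
| Proposition 1 | (M$_k$) | all | $\rho_n(r(p+q))$ | both |
| Theorem 3(b), Proposition 1(b) | (T$_1$) | (3.1) | $\rho_n(r(p+q))$ | both |
| Corollary 1 | (M$_k$) | spectral M-estimators | $\rho_n(d_k)$ | both |

## 4. Discussions

For large samples, the light-tail condition in Huber matrix regression reflects a real limit of the method, and no loss or penalty in Definition 1 removes it. Several questions remain. When $h_k\gg r(p+q)$, we have not determined the exact rate for $n$ below $r(pq/r)^{k/(k-1)}$. Our upper bounds hold at a fixed confidence level, while those of Wang et al. (2025) hold with probability tending to one. The construction uses noise that depends on the covariate, as (B2) permits, so the rate for independent noise may be different. Finally, Theorem 1 concerns global minimizers and says nothing about local minimizers of nonconvex objectives.

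## Supplementary Material

By scaling we take $v=1$ throughout. We use the following consequence of Chevet's inequality. For independent standard Gaussian $p\times q$ matrices $G_1,\dots,G_m$,
$$\mathbb E\sup_{\|W\|_F\le1,\ \operatorname{rank}W\le j}\Big(\sum_{i\le m}\langle G_i,W\rangle^2\Big)^{1/2}\le\sqrt m+\sqrt j(\sqrt p+\sqrt q).\tag{S.1}$$

### S1. Proof of Theorem 1

All constants in this section are absolute. We choose, in this order, $\omega$, a small number $\theta$, then $K$, and finally the constant $c$ in (2.1). Constants written $C$ do not depend on these four.

Condition (2.1) gives $r\le c\min(p,q)$ and $d^2\le c^2rn$. For $c$ small enough, $p$ and $q$ are therefore large, and
$$pq\le n,\quad R^2\le n,\quad\pi R^2\le pq,\quad\pi+\frac dn\le\frac1{200},\quad\epsilon\le\omega M,\quad\frac{R\epsilon}{\sqrt r}\le\omega M.\tag{S.2}$$
We also use the identities $Md\epsilon=n\epsilon^2$ and $\sqrt rRM\epsilon=Kn\epsilon^2$.

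**Step 1: the assumptions.** The quantity $\langle X,H\rangle$ equals $\eta$ for a regular observation and $0$ for a spike. In both cases $\mathbb E(Y\mid X)=\epsilon\langle X,H\rangle$. The conditional $L_{1+\delta}$ norm of $Y$ is at most $1/2$, which gives (B2).

For a regular observation and unit $W$, the variable $\langle X,W\rangle$ is distributed as $w\eta+\sqrt{1-w^2}\,g$, where $w=\langle H,W\rangle$ and $g$ is standard normal. Considering $|w|\ge1/2$ and $|w|<1/2$ separately, its modulus is at least $1/2$ with probability at least $1/2$. This gives (B3). Its $L_j$ norm is at most $C\sqrt j$.

For a spike, applying the sub-Gaussian moment bound on the sphere to $a$ and then to $b$ gives
$$\|a^\top Wb\|_{L_j}\le Cj/\sqrt{pq}.\tag{S.3}$$
Multiplying by $\pi^{1/j}R$ yields (2.2).

**Step 2: a good event.** Let $I_0$ index the observations with $Z=0$. Let $I_1$ index the regular observations with $Z=1$, and $I_2$ the spikes with $Z=1$. Put $J=|I_2|$, and let $A$ and $B$ have columns $\eta_ia_i$ and $b_i$, $i\in I_2$. With probability at least $0.9$, the following hold together.

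(E1) At least $n/2$ observations are regular with $Z=0$, and $\sum_{i\le n}\langle X_i,W\rangle^2\le Cn\|W\|_F^2$ for all $W$.

(E2) $\sum_{i\in I_1}|\langle X_i,W\rangle|\le Cd\|W\|_F$ for all $W$ of rank at most $2r$.

(E3) $r\le J\le600r$, and all singular values of $A$ and $B$ lie in $[1-\theta,1+\theta]$.

To see this, note that $J$ is binomial with mean $400r$. By the Markov and Chebyshev inequalities, with probability at least $0.96$ the counts in (E1) and (E3) are as stated, $|I_1|\le2d$, and there are at most $100\pi n$ spikes. Condition on the types and on the $Z_i$.

For a regular observation we can write
$$\langle X,W\rangle=\eta\langle H,W\rangle+\langle G',W-\langle H,W\rangle H\rangle$$
with $G'$ standard Gaussian. Then (S.1) with $j=\min(p,q)$ and Markov's inequality give the regular part of (E1). Likewise, (S.1) with $j=3r$, the bound $d\ge r(p+q)$ and the Cauchy–Schwarz inequality give (E2).

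For the spikes we use Theorem 1 of Adamczak et al. (2011), in the following form. If $z_1,\dots,z_m$ are independent isotropic vectors in $\mathbb R^N$ of length $\sqrt N$, whose linear forms in unit directions have $L_j$ norms at most $Cj$, then
$$\Big\|\sum_{i\le m}z_iz_i^\top\Big\|_{op}\le C(m+N)$$
with probability at least $1-2e^{-\sqrt N/C}$. By (S.3), this applies to $\sqrt N\operatorname{vec}(ab^\top)$ with $N=(p-r)(q-r)$. The spikes thus contribute at most $CR^2\{1+\pi n/(pq)\}\|W\|_F^2\le Cn\|W\|_F^2$ to (E1).

Finally, with probability at least $0.99$ the singular values of $A$ and $B$ are within $C\sqrt{J/\min(p,q)}$ of one (Vershynin, 2012, Theorem 5.58). This is at most $\theta$ when $c$ is small. The rest of the proof is deterministic on (E1)–(E3).

**Step 3: bounds on the loss.** Suppose that $\widehat\Theta=\Theta_0+\Delta$ is a spectral M-estimate with $\|\Delta\|_F\le\theta\epsilon$. Write its total loss as $Q=Q_0+Q_1+Q_2$, where $Q_j$ is the sum over $I_j$. By Definition 1(ii),
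$$Q(\widehat\Theta)\le Q(\Theta')\quad\text{whenever }\sigma_j(\Theta')\le\sigma_j(\widehat\Theta)\text{ for all }j.\tag{S.4}$$

The function $\kappa(u)=\ell(u)/u^2$ is positive and nonincreasing on $(0,\infty)$, because $f$ is concave. Rescale the loss so that $\kappa(\epsilon)=1$. If $|z|\le|y|$, then $\ell(z)\ge\kappa(|y|)z^2$. Hence, for every $u>0$,
$$|\ell(y)-\ell(z)|\le\begin{cases}\kappa(u)|y^2-z^2|,&\max(|y|,|z|)\ge u,\\ \kappa(u)u^2,&\text{otherwise.}\end{cases}\tag{S.5}$$
Also $\ell(y)\le\ell(u)(1+y^2/u^2)$, so (E1) gives
$$Q_0(W)\le Cn\,\ell(u)\quad\text{if }\|W\|_F\le u.\tag{S.6}$$

Now let $\|\Theta'\|_F\le2\epsilon$ and $\operatorname{rank}(\Theta'-\widehat\Theta)\le2r$. For $i\in I_1$, put $t_i=\eta_i\langle X_i,\widehat\Theta\rangle$ and $t_i'=\eta_i\langle X_i,\Theta'\rangle$. Apply (S.5) with $u=M/2$ to $M-t_i$ and $M-t_i'$. The second case can occur only if $t_i>M/2$. In both cases, therefore,
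$$|\ell(M-t_i)-\ell(M-t_i')|\le\kappa(M/2)\,(2M|t_i-t_i'|+t_i^2+t_i'^2).$$
Summing and using (E1) and (E2), we obtain
$$|Q_1(\Theta')-Q_1(\widehat\Theta)|\le C\kappa(M/2)\,n\epsilon^2.\tag{S.7}$$

**Step 4: the loss must be nearly quadratic.** Let $\Theta^{(1)}$ be $\widehat\Theta$ with its first $r$ rows set to zero. This increases no singular value and leaves $Q_2$ unchanged. Moreover $\|\Theta^{(1)}\|_F\le\theta\epsilon$. By (S.6) and the convexity of $\ell$ on $[0,\epsilon]$,
$$Q_0(\Theta^{(1)})\le Cn\,\ell(\theta\epsilon)\le C\theta n\epsilon^2\le n\epsilon^2/32$$
for small $\theta$.

By (E1), at most $C\theta^2n\le n/4$ indices have $|\langle X_i,\Delta\rangle|>\epsilon/2$. So at least $n/4$ regular observations in $I_0$ have residuals of modulus at least $\epsilon/2$ at $\widehat\Theta$. This gives $Q_0(\widehat\Theta)\ge n\epsilon^2/16$. Now (S.4) and (S.7) imply
$$\kappa(M/2)\ge c_1,$$
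where $c_1\in(0,1]$ does not depend on $\omega$, $\theta$ or $K$.

Fix $\omega=\sqrt{c_1/8}$. Since $\kappa(\omega M)\le1$, the slope of $f$ between $\omega^2M^2$ and $M^2/4$ is at least $c_1-4\omega^2=c_1/2$. By concavity, so is every slope to the left of $\omega^2M^2$. Thus
$$\ell(\omega M)-\ell(\omega M-t)\ge\frac{c_1}2\,\omega Mt,\qquad0\le t\le\omega M.\tag{S.8}$$

**Step 5: a rotation lowers the loss.** Let $\bar A$ and $\bar B$ be the polar factors of $A$ and $B$. Their columns $\bar a_j$ and $\bar b_j$ are orthonormal and vanish in the first $r$ coordinates. By (E3), $\|A-\bar A\|_{op}\le\theta$ and $\|B-\bar B\|_{op}\le\theta$. Define the reflections
$$U=I-\sum_{j\le r}(\mathbf e_j-\bar a_j)(\mathbf e_j-\bar a_j)^\top,\qquad V=I-\sum_{j\le r}(\mathbf e_j-\bar b_j)(\mathbf e_j-\bar b_j)^\top,$$
and put $\Theta^{(2)}=U\widehat\Theta V$. This matrix has the same singular values as $\widehat\Theta$ and differs from it by a matrix of rank at most $2r$. By (S.6), (S.7) and $\kappa(M/2)\le1$,
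$$(Q_0+Q_1)(\Theta^{(2)})-(Q_0+Q_1)(\widehat\Theta)\le Cn\epsilon^2.\tag{S.9}$$

Up to signs, the residuals on $I_2$ form the vector $y(\Theta)=\omega M\mathbf 1-R\operatorname{diag}(A^\top\Theta B)$. Let $y^0=\omega M\mathbf 1$, and obtain $y^*$ from $y^0$ by subtracting $t=R\epsilon/\sqrt r$ from each of the first $r$ entries. Since
$$A^\top\Theta_0B=0,\qquad\Theta^{(2)}=\frac{\epsilon}{\sqrt r}\sum_{j\le r}\bar a_j\bar b_j^\top+U\Delta V,$$
we have
$$\|y(\widehat\Theta)-y^0\|_2\le4\theta R\epsilon,\qquad\|y(\Theta^{(2)})-y^*\|_2\le7\theta R\epsilon.$$

By (S.2) and (E3), all four vectors have length at most $C\sqrt r\,\omega M$. Apply (S.5) with $u=\epsilon$, and then the Cauchy–Schwarz inequality. Replacing $y(\widehat\Theta)$ by $y^0$, or $y(\Theta^{(2)})$ by $y^*$, changes the summed loss by at most
$$J\epsilon^2+C\theta R\epsilon\sqrt r\,\omega M\le(1+C\theta\omega K)\,n\epsilon^2.$$
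By (S.8), the summed loss at $y^*$ is smaller than that at $y^0$ by at least $rc_1\omega Mt/2=c_1\omega Kn\epsilon^2/2$. Together with (S.9), this gives
$$Q(\Theta^{(2)})-Q(\widehat\Theta)\le\{C-\omega K(c_1/2-C\theta)\}\,n\epsilon^2.$$
The right side is negative when $\theta$ is small and $K$ is large, which contradicts (S.4). Hence every spectral M-estimate has error greater than $\theta\epsilon=\theta\rho_n(d)/2$. ∎

### S2. Proof of Theorem 3

Let $D=p+q$, and define the norm
$$N_r(S)=\inf\{\sqrt r\|S_1\|_{op}+\|S_2\|_F:\ S=S_1+S_2\}.$$
It satisfies
$$|\langle S,W\rangle|\le N_r(S)\max\{\|W\|_*/\sqrt r,\ \|W\|_F\}.\tag{S.10}$$

We use two published inequalities. Let $S$ be a sum of independent centered $p\times q$ matrices, each of operator norm at most $b$. Suppose that $\mathbb E\langle S,W\rangle^2\le w$ for all unit $W$. The self-adjoint dilation of $S$ then has matrix variance at most $wD$.

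First, the edge universality bound of Brailovskaya and van Handel (2024, Section 2.2.1) gives
$$\mathbb E\|S\|_{op}\le\mathbb E\|G\|_{op}+C\{\sqrt{w\log D}+(bwD\log^2D)^{1/3}+b\log D\},$$
where $G$ is centered Gaussian with the covariance of $S$. Since $\mathbb E\|G\|_{op}\le\sqrt w(\sqrt p+\sqrt q)$, Young's inequality yields
$$\mathbb E\|S\|_{op}\le C(\sqrt{wD}+b\log^2D).\tag{S.11}$$
Second, the matrix Bennett bound on the moment generating function (Tropp, 2012, Lemmas 3.4 and 6.7) and Jensen's inequality give
$$\mathbb E\|S\|_{op}\le\frac bt\Big(\log D+e^t\frac{wD}{b^2}\Big),\qquad t>0.\tag{S.12}$$

In case (c), $X$ and $e$ denote the screened variables from now on. Screening occurs with probability at most $\beta/2$ and depends only on $X$. It therefore preserves (B2) and (M$_2$), and preserves (B3) with $\beta/2$, which we rename $\beta$.

**Lemma 1.** *In each case of Theorem 3, let $(\zeta_i,X_i)$ be i.i.d. with $|\zeta_i|\le1$, $\mathbb E(\zeta_i\mid X_i)=0$ and $\mathbb E(\zeta_i^2\mid X_i)\le d/n$. Then $S=\sum_i\zeta_iX_i$ satisfies $\mathbb EN_r(S)\le Cd$.*

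*Proof.* Put $\Lambda=d/\sqrt r$. Since $d\ge rD$, we have $\Lambda^2\ge dD$.

In case (c), apply (S.11) with $w=Cd$ and $b=C\sqrt{pq}$ to get $\mathbb E\|S\|_{op}\le C\Lambda$.

In case (b), $\sum_i\mathbb E|\zeta_i\langle X_i,W\rangle|^j\le d\,j!\,C^j$ for unit $W$ and integers $j\ge2$. Bernstein's inequality and a union bound over $1/4$-nets of the two unit spheres give $\mathbb E\|S\|_{op}\le C(\sqrt{dD}+D)\le C\Lambda$.

In case (a) with $k=2$ we have $d\ge pq$, so $\mathbb E\|S\|_F^2\le Cdpq\le Cd^2$.

It remains to treat case (a) with $k>2$. Put $x=\Lambda/\sqrt{pq}$. The inequality $d\ge h_k$ is equivalent to $x^k\ge d/r$, and $d/r\ge D$. Minkowski's inequality gives $\mathbb E\|X\|_F^k\le C(pq)^{k/2}$. Split $S=S_{\rm low}+S_{\rm mid}+S_{\rm high}$ according to whether $\|X_i\|_F$ lies in $[0,\Lambda/\sqrt x]$, $(\Lambda/\sqrt x,\Lambda]$ or $(\Lambda,\infty)$. Each part is a sum of independent centered matrices.

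For the high part,
$$\mathbb E\|S_{\rm high}\|_F^2\le d\,\Lambda^{2-k}\,\mathbb E\|X\|_F^k\le Cd\Lambda^2x^{-k}\le Cd^2.$$
For the low part, (S.11) with $w=Cd$ and $b=\Lambda D^{-1/(2k)}$ gives $\mathbb E\|S_{\rm low}\|_{op}\le C\Lambda$.

An observation falls in the middle range with probability at most $Cx^{-k/2}\le CD^{-1/2}$. By Hölder's inequality, $S_{\rm mid}$ admits $w=CdD^{-\nu}$ with $\nu=(k-2)/(2k)$. Then (S.12) with $b=\Lambda$ and $t=\nu\log D$ gives $\mathbb E\|S_{\rm mid}\|_{op}\le C\Lambda$. ∎

We now prove the theorem. Put $\epsilon=\rho_n(d)$, so that $\epsilon=\tau^{-\delta}=\tau d/n$. Let $\xi_i$ be independent uniform signs.

*The gradient.* By (B2),
$$|\mathbb E\{\psi_\tau(e)\mid X\}|\le\epsilon,\qquad\mathbb E\{\psi_\tau(e)^2\mid X\}\le\tau^{1-\delta}=\tau^2d/n.\tag{S.13}$$
The first bound gives $\|\mathbb E\nabla L(\Theta_0)\|_F\le C\epsilon$. Symmetrization and Lemma 1 with $\zeta_i=\xi_i\psi_\tau(e_i)/\tau$ then give $\mathbb EN_r(\nabla L(\Theta_0))\le C\epsilon$. For $C_1$ large, with probability at least $0.95$,
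$$N_r(\nabla L(\Theta_0))\le\sqrt r\lambda/2.\tag{S.14}$$

*The curvature.* We use the small-ball method of Mendelson (2015). Let $\mathcal C$ be the set of unit matrices with $\|W\|_*\le8\sqrt r$. Let $\chi$ be the even function that equals $0$ on $[0,\beta/2]$, equals $1$ on $[\beta,\infty)$, and is linear in between. Define
$$F(W)=\sum_i1\{|e_i|\le\tau/2\}\,\chi(\langle X_i,W\rangle).$$
Since $n\ge Cd$ gives $\tau\ge4$, (B2) and (B3) imply $\mathbb EF(W)\ge\beta n/2$. Symmetrization, contraction, (S.10) and Lemma 1 with $\zeta_i=\xi_i\sqrt{d/n}$ give
$$\mathbb E\sup_{W\in\mathcal C}|F(W)-\mathbb EF(W)|\le C\sqrt{nd}.$$
So $\inf_{\mathcal C}F\ge\beta n/4$ with probability at least $0.95$.

Put $\mathcal D(\Delta)=L(\Theta_0+\Delta)-L(\Theta_0)-\langle\nabla L(\Theta_0),\Delta\rangle$. Every observation contributes a nonnegative term to $n\mathcal D(\Delta)$. One with $|e_i|\le\tau/2$ contributes at least $\min(|\langle X_i,\Delta\rangle|,\tau/2)^2/2$. Consequently,
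$$\mathcal D(tW)\ge\beta^3t^2/32\qquad\text{for }W\in\mathcal C,\ 0\le t\le\tau.\tag{S.15}$$

*Conclusion.* Suppose the objective in (3.1) is no larger at $\Theta_0+\Delta$ than at $\Theta_0$. Decomposability of the nuclear norm gives
$$\|\Theta_0+\Delta\|_*\ge\|\Theta_0\|_*+\|\Delta\|_*-2\sqrt{2r}\|\Delta\|_F.$$
With (S.10) and (S.14), this implies
$$0\le\mathcal D(\Delta)\le\lambda\,(4\sqrt r\|\Delta\|_F-\|\Delta\|_*/2).$$
Thus $\|\Delta\|_*\le8\sqrt r\|\Delta\|_F$. If also $\|\Delta\|_F\le\tau$, then (S.15) gives $\|\Delta\|_F\le128\beta^{-3}C_1\epsilon$, which is less than $\tau$ when $n\ge Cd$. The set of $\Delta$ under consideration is convex and contains $0$. It has no element of norm $\tau$, and hence none of larger norm. Both bounds follow. ∎

### S3. Proof of Proposition 1

(a) Let $\tau=(n/d)^{1/(1+\delta)}$ and $\epsilon=\rho_n(d)$. In the spirit of regression depth (Gao, 2020), define
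$$T(\Theta)=\sup_{\operatorname{rank}W\le2r}\Big|\sum_i\psi_\tau(Y_i-\langle X_i,\Theta\rangle)\operatorname{sign}\langle X_i,W\rangle\Big|.$$
Let $\widehat\Theta$ minimize $T$, to within $n\epsilon$, over matrices of rank at most $r$.

The sets $\{X:\langle X,W\rangle>t\}$ with $\operatorname{rank}W\le2r$ are defined by a quadratic polynomial in $2d+1$ parameters. Their VC dimension is therefore at most $Cd$ (Warren, 1968). For any square-integrable $g(X,e)$, the centered sums of $g$ times the indicators of these sets have expected supremum at most $C(nd\,\mathbb Eg^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

Take $g=\psi_\tau(e)$ and use (S.13), and then take $g=1\{|e|\le\tau/2\}$. With probability at least $0.9$, two things hold. First, $T(\Theta_0)\le Cn\epsilon$. Second, for every unit $W$ of rank at most $2r$, at least $\beta n/4$ indices have $|e_i|\le\tau/2$ and $|\langle X_i,W\rangle|\ge\beta$. Testing with $W=\Theta_0-\widehat\Theta$ and using the monotonicity of $\psi_\tau$, we get
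$$\frac{\beta n}4\min\{\beta\|\widehat\Theta-\Theta_0\|_F,\ \tau/2\}\le T(\widehat\Theta)+T(\Theta_0)\le Cn\epsilon.$$
Since $\tau/\epsilon=n/d$ is large, the minimum is attained by the first term.

(b) Fix $\epsilon\in(0,1)$. Given $\langle X,\Theta\rangle=t$, put $w_t=\min\{1,(\epsilon+|t|)^{(1+\delta)/\delta}\}$. Let $Y=0$ with probability $1-w_t$. Otherwise, let $Y$ be normal with mean $t/w_t$ and standard deviation $w_t^{-1/(1+\delta)}$. Call this law $P_t$.

Its mean is $t$, and $\|Y-t\|_{L_{1+\delta}}\le3$. Indeed, this is clear if $w_t=1$. If $w_t<1$, then $|t|\le w_t^{\delta/(1+\delta)}\le1$, so $\|Y\|_{L_{1+\delta}}\le2$.

Since $w_t\ge w_0$, the formulas for the Bernoulli and normal divergences give
$$\mathrm{KL}(P_t,P_0)\le w_t\{2\log(w_t/w_0)+t^2/\epsilon^2\}.$$
If $\|\Theta\|_F=\epsilon$, then $t/\epsilon$ is standard normal, and the expected divergence is at most $C\epsilon^{(1+\delta)/\delta}$.

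The matrices of rank at most $r$ contain a linear space of dimension $r\max(p,q)\ge d/2$. Its sphere of radius $\epsilon$ has an $\epsilon$-separated subset of size at least $e^{cd}$. Take $\epsilon$ to be a small multiple of $\rho_n(d)$. For large $d$, Fano's inequality gives an error of at least $\epsilon/2$ with probability at least $0.9$. Dividing $Y$ and $\Theta$ by $3$ restores (B2). ∎

### S4. Proofs of Theorem 2 and the corollaries

*Theorem 2.* Put $d=c\min\{h_k,\sqrt{rn}\}$, with $c\le1$ as in (2.1), and note that $h_k\le pq$. If $d<r(p+q)$, apply Proposition 1(b). Otherwise, apply Theorem 1. Since $d\le h_k$, we have $(d/r)^{1-1/k}\le(pq/r)^{1/2}$, so (2.2) gives (M$_k$). ∎

*Corollary 1.* The sample size condition implies $\sqrt{rn}\ge h_k$. It also makes $n$ a large multiple of $pq$, and $d_k\le3pq$. Theorems 2 and 3(a) therefore match. By Proposition 1, the rate is minimax exactly when $h_k\lesssim rp$. This is equivalent to $r\gtrsim qp^{2/k-1}$. ∎

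*Corollary 2.* Take $d=c'p(\log p)^{s-1}$, with $c'$ small depending on $s$. Then (2.1) holds for large $p$. With $y=(\log p)/j$,
$$j\,d^{1-1/j}/p\le c'j^s\,y^{s-1}e^{-y}\le j^s.$$
So (2.2) gives (T$_s$), and Theorem 1 applies. ∎

### S5. Proof of Proposition 2

Note that $p\le d\le n\le d^2$. Put $K=14$ and $\epsilon=\rho_n(d)/(2K^3)$.

Suppose first that $\lambda\ge\epsilon$. Take a standard Gaussian design, $e=0$ and $\Theta_0=c\epsilon\,\mathbf e_1\mathbf e_1^\top$. By the Cauchy–Schwarz inequality and (S.1), $\|\nabla L(0)\|_{op}\le Cc\epsilon$ with probability at least $0.9$. For small $c$ this is less than $\lambda$. Then $0$ is the unique minimizer, and the error is $c\epsilon$.

Now suppose that $\lambda<\epsilon$. Take $\Theta_0=0$, and put
$$R=Kd,\qquad M=R\epsilon,\qquad\pi=(p/d)^k/(2K^2).$$
The definition of $d$ gives $n\pi=d^{1+2\delta}n^{-\delta}/(2K^2)\ge\max(1,M^{1+\delta})$ for large $p$.

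With probability $1-\pi$, let $X$ be standard Gaussian and $Y=0$. Otherwise let $X=Rab^\top$, with $a,b$ independent and uniform on the unit sphere. In this second case, let $Y=\pm M$, with an independent uniform sign, with probability $1/(n\pi)$, and let $Y=0$ otherwise. Then (B1)–(B3) hold, (S.3) gives (M$_k$), and $\mathbb E\langle X,W\rangle^2\le2$ for unit $W$.

With probability at least $(1-1/n)^{n-1}>1/3$, exactly one response $Y_i$ is nonzero. The matrix $\Theta'=\operatorname{sign}(Y_i)\,\epsilon\,a_ib_i^\top$ fits it exactly. Conditionally, the squared residuals of $\Theta'$ on the other observations have expected sum at most $4n\epsilon^2$. Thus, with total probability at least $0.3$, there is exactly one nonzero response and
$$L(\Theta')+\lambda\|\Theta'\|_*\le20\epsilon^2+\lambda\epsilon\le21\epsilon^2.$$

Any $\Theta$ with $\|\Theta\|_F\le\epsilon/2$ leaves a residual of modulus at least $M/2$ at observation $i$. Since $M^2\ge K^2n\epsilon^2$ and $\tau M\ge2K^4n\epsilon^2$,
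$$L(\Theta)\ge\frac M{4n}\min(M/2,\tau)\ge K^2\epsilon^2/8>21\epsilon^2.$$
So with probability at least $0.3$, every minimizer has error greater than $\epsilon/2$. ∎
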